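\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ET}{E_{\mathrm T}}
\newcommand{\EG}{E_{\mathrm G}}
\newcommand{\GT}{G_{\mathrm T}}
\newcommand{\GG}{G_{\mathrm G}}
\newcommand{\dd}{\mathrm d}
\newcommand{\wt}{\widetilde}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
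\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}

\title{Global Max--Min Dynamics and Correlation-Induced Mode Collapse\\ in a Solvable High-Dimensional GAN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the outcome of sample-wise training in the solvable multi-feature GAN with $d$ correlated latent variables, in two regimes. In the first, the generator's learning rate is more than $d$ times the discriminator's, and the true and generator second moments may be matched, mismatched or noncommuting. In the second, the ratio of the rates is arbitrary and the generator sufficiently underestimates the signal. In both, for almost every generator moment and small dimension-independent rate constants, training from any initialization approaches the max--min solutions of the game in $O(n\log n)$ samples, where $n$ is the ambient dimension. The generator's Gram matrix approaches the solution of the MaxCut semidefinite program whose cost is the generator's own latent moment. This limit does not depend on the data and has rank below $\sqrt{2d}$, so all remaining modes are lost. In the first regime this happens under arbitrarily weak correlations, even if the generator initially reproduces the data distribution exactly. The ratio $d$, the rank bound and the order $n\log n$ are sharp. The proof rests on a rotation identity that makes the \emph{sum} of the real and generated scores a Lyapunov function. This identity also gives convergence of the population dynamics for higher-order discriminators.
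\end{abstract}

\section{Introduction}

A generative adversarial network (GAN) \citep{gan} is meant to solve a min--max problem, but simultaneous gradient updates do not specify which player moves first. \citet{tutorial} suggested that mode collapse occurs because training often behaves like the reversed, max--min problem. Proving this for a given model requires global control of a stochastic, nonconvex--nonconcave game. The natural place to try is the solvable high-dimensional GAN of \citet{whl}, in which a few overlaps follow an ordinary differential equation (ODE). \citet{bd24} extended it to multi-feature discriminators, and \citet{bd26} added class-structured, correlated and mismatched latent variables.

We work with the model and algorithm of \citet{bd26}, without modification. They show that the latent laws enter the ODE only through two second moments, and they give a local stability test for the equilibria at which the discriminator sees neither signal. They also find equilibria at which the two players stay aligned, and several of their image experiments end in strongly aligned states. The stability of such states, and global convergence, are left open. Our question is where training actually ends, and whether latent correlation changes the answer.

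It does, for a reason that their linearization cannot detect. The generator normalizes its columns, and this operation does not commute with rotations of the latent space. If the generator's latent moment $C$ is diagonal, its total signal energy is fixed at $\tr C$. If $C$ has off-diagonal entries, the generator gains energy by aligning its columns, and the best alignment solves the semidefinite relaxation of MaxCut \citep{gw}. In the matched game, this opens a gap between the min--max and max--min values exactly when the latents are correlated. We prove that training can land on the max--min side of this gap from every initial state. The main results are the following.

\begin{itemize}[nosep,leftmargin=*]
\item \textit{Global convergence of the stochastic algorithm.} If the generator is fast, or sufficiently underestimates the signal, training approaches the max--min set in $O(n\log n)$ samples (Theorem~\ref{thm:main}). No warm start, commutativity or infinite timescale separation is needed.
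\item \textit{A Lyapunov function with a sharp threshold.} Above learning-rate ratio $d$, the sum of the two scores increases along the population dynamics, whatever the discriminator's output function (Lemma~\ref{lem:rot} and Theorem~\ref{thm:flow}). Below $d$, the conclusion of Theorem~\ref{thm:main} can fail (Proposition~\ref{prop:sharp}).
\item \textit{An exact description of mode collapse.} The number $r$ of surviving modes is the rank of a MaxCut solution. It satisfies $r(r+1)/2\le d$, and every such $r$ occurs for moments arbitrarily close to the identity (Corollary~\ref{cor:collapse}).
\end{itemize}

\medskip\noindent\textbf{Notation.} We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Frobenius inner product and norm, and $\|\cdot\|$ for the operator norm. The map $\diag$ sets off-diagonal entries to zero, and $\dd F$ is the differential of $F$. Gradients and Hessians on constraint sets use the induced metric. An eigenvalue is \emph{unstable} if its real part is positive. Throughout, $d$ is fixed and $n>3d$.

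\section{Related Work}

\textbf{GAN optimization and mode collapse.} The max--min explanation is due to \citet{tutorial}; see also \citet{metz}. \citet{jnj} and \citet{fiez} relate the \emph{local} stability of two-timescale descent--ascent to the order of play. \citet{durr} observe a collapse transition, governed by relative training speed, in a particle model, and explain it heuristically. Our statement is global and identifies the collapsed limit.

\smallskip\noindent\textbf{Solvable and linear--quadratic GANs.} The ODE limits of \citet{whl} and \citet{bd24,bd26} hold for $O(n)$ steps. This is too short to leave a random initialization, and their long-time analysis is local. \citet{feizi} and \citet{zhu} study population dynamics of quadratic GANs. The latter trace an instability to a duality gap and design a globally stable architecture without one. Here the gap is created by latent correlation, and we prove what the unmodified stochastic algorithm does in its presence.

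\smallskip\noindent\textbf{Low-rank semidefinite programs.} The bound $r(r+1)/2\le d$ and its attainability are classical \citep{gpw,barvinok,pataki}. Against a fixed discriminator, the generator's problem is essentially the factorization of \citet{bm}. The ascent direction we use at its saddles is that of \citet{journee} and \citet{bvb}.

\smallskip\noindent\textbf{Escape from saddle points.} \citet{bagj} and \citet{tv} obtain near-linear sample bounds for online SGD in single-index problems. Our escape argument combines a supermartingale in the spirit of \citet{pemantle} with the two-trajectory idea of \citet{jin}. We use independent copies of the overlap process, so that we never need to locate a stable manifold displaced by the noise. Gradient identities derived from symmetry are well known \citep{kunin}. Potentials like the one in our second regime are standard in nonconvex--strongly-concave games \citep{lin}.

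\section{Problem Setup}

\subsection{Data, generator and discriminator}

The real and generated samples at step $k$ are
\[
y_k=Uc_k+\sqrt{\eta_{\mathrm T}}\,a_k,\qquad
\wt y_k=V_k\wt c_k+\sqrt{\eta_{\mathrm G}}\,\wt a_k .
\]
Here $U\in\R^{n\times d}$ has orthonormal columns and $V_k\in\R^{n\times d}$ has unit columns. The effective second moments are $\Lambda=\E[cc^\top]$ and $C=\E[\wt c\,\wt c^\top]$. The discriminator $W_k\in\R^{n\times d}$ has orthonormal columns, and the sample loss is $\frac12|W^\top y|^2-\frac12|W^\top\wt y|^2$. The discriminator and generator have learning rates $\tau/n$ and $\wt\tau/n$. With $h=\tau/n$ and $\rho=\wt\tau/\tau$, the updates are
\begin{equation}\label{eq:sgda}
\begin{aligned}
W_{k+1}&=\operatorname{Retr}_{\rm St}\bigl(W_k+h\,(y_ky_k^\top-\wt y_k\wt y_k^\top)W_k\bigr),\\
V_{k+1}&=\operatorname{Retr}_{\rm col}\bigl(V_k+\rho h\,W_kW_k^\top\wt y_k\wt c_k^\top\bigr),
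\end{aligned}
\end{equation}
where $\operatorname{Retr}_{\rm St}(Y)=Y(Y^\top Y)^{-1/2}$ and $\operatorname{Retr}_{\rm col}(Y)=Y\diag(Y^\top Y)^{-1/2}$. The overlaps are
\[
P=U^\top V,\quad Q=U^\top W,\quad R=V^\top W,\quad S=V^\top V,\qquad\text{and we set } T=RR^\top .
\]
Up to additive constants, the expected real and generated scores are
\[
\ET=\tfrac12\tr(Q^\top\Lambda Q),\qquad \EG=\tfrac12\langle C,T\rangle .
\]
We call $\ET-\EG$ the payoff.

\subsection{The max--min problem}

The MaxCut semidefinite program with cost $C$ is
\begin{equation}\label{eq:sdp}
\operatorname{sdp}(C)=\max\{\langle C,S\rangle:\ S\succeq0,\ \diag S=I\}.
\end{equation}
For fixed $W$, the matrix $T$ ranges over $\cT=\{T\succeq0:\diag T\preceq I\}$ as $V$ varies.

\begin{definition}[Regular moment]
For $T\in\cT$ put $D=\diag(TC)$. We call $T$ \emph{stationary} if $(C-D)T=0$ and $D(I-\diag T)=0$. A moment $C\succ0$ is \emph{regular} if only finitely many $T$ are stationary.
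\end{definition}

\begin{proposition}[Max--min solutions]\label{prop:sdp}
Let $\Lambda,C\succ0$.
\begin{enumerate}[label=(\roman*),nosep]
\item The max--min value of the payoff is $\frac12(\tr\Lambda-\operatorname{sdp}(C))$. The max--min solutions form the set
\[
\cO=\{(W,V):\ \ran V\subset\ran W=\ran U,\ \ S\text{ solves \eqref{eq:sdp}}\}.
\]
\item If $C=\Lambda$, the min--max value is $0$ and is attained at $V=U$. It exceeds the max--min value if and only if $C$ is not diagonal.
\item Lebesgue-almost every $C\succ0$ is regular. For regular $C$, \eqref{eq:sdp} has a unique solution $S^\star$, whose rank $r$ satisfies $r(r+1)/2\le d$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:stab}. Neither regularity nor $S^\star$ changes when $C$ is rescaled.

\section{High-Dimensional Training Dynamics}

\subsection{Macroscopic State and Assumptions}

The microscopic state is $X=[W,V]$, and the macroscopic state is $x=\pi(X)=(P,Q,R,S)$. Let $\cS$ be the compact set of feasible $x$, viewed in the affine space where $S$ is symmetric with unit diagonal. It does not depend on $n$. We use the same symbol for a set or function of $x$ and for its pullback by $\pi$. We assume:
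\begin{enumerate}[label=(A.\arabic*),nosep]
\item The sequences $(c_k)$ and $(\wt c_k)$ are independent and i.i.d., with laws that do not depend on $n$ and have all moments finite. Moreover, $\Lambda,C\succ0$.
\item The vectors $a_k,\wt a_k$ are independent standard Gaussians, independent of the latents, and $\eta_{\mathrm T},\eta_{\mathrm G}>0$.
\item The moment $C$ is regular.
\end{enumerate}
Finite Gaussian mixtures with class means and correlations are allowed. By (A.2), the retractions in \eqref{eq:sgda} are almost surely defined. Nothing is assumed about the initial state.

\subsection{Global Convergence: Main Theorem}

The following function vanishes exactly on $\cO$:
\[
\err(x)=|S-S^\star|+|P^\top P-S^\star|+|Q^\top Q-I| .
\]

\begin{theorem}[Training selects the max--min solution]\label{thm:main}
Assume (A.1)--(A.3), fix $\rho>0$, and suppose that one of the following holds.
\begin{enumerate}[nosep]
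\item[\rm(F)] \emph{Fast generator:} $\rho>d$.
\item[\rm(U)] \emph{Underestimating generator:} $\wt c=\sqrt\kappa\,\wt c^{\,\circ}$ with $0<\kappa\le\kappa_0$. Here $\kappa_0>0$ depends only on $\rho$, the noise levels, and the laws of $c$ and $\wt c^{\,\circ}$.
\end{enumerate}
For every $\delta>0$ there is $\tau_0>0$ with the following property. For all $\tau\in(0,\tau_0]$ and $\varepsilon>0$ there are $K,n_0$ such that, for all $n\ge n_0$, all $U,W_0,V_0$, and all $k_0\ge Kn\log n$,
\begin{equation}\label{eq:main}
\mathbb P\Bigl(\max_{k_0\le k\le k_0+n^{3/2}}\err(x_k)>\delta\Bigr)\le\varepsilon .
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\subsection{Interpretation}

The discriminator finds the whole true subspace, and the generator moves into it. There the generator arranges its columns according to $S^\star$, which depends on $C$ alone. The constant $\tau$ does not shrink with $n$, so the theorem concerns the scaling in which gradient noise contributes to the limiting ODE. Since $k_0$ has no upper bound, longer training does not change the conclusion.

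The order $n\log n$ is necessary. Let $W_0$ be uniform and independent of $V_0$, and put $m_k=\E(|Q_k|^2+|R_k|^2)$, so that $m_0=O(1/n)$. The limiting drift of $(Q,R)$ vanishes at $Q=R=0$. Lemma~\ref{lem:step} therefore gives $m_{k+1}\le(1+O(h))m_k+O(h^2)$. Hence $Q_k\to0$ in probability for $k$ up to a small multiple of $n\log n$.

\section{Fixed Points and Global Stability}

In the time $s=hk$, the population version of \eqref{eq:sgda} is
\begin{equation}\label{eq:flow}
\dot X=f(X):=[\,\GT-\GG,\ \rho\,G_V\,],\qquad
\GT=\nabla_W\ET,\quad \GG=\nabla_W\EG,\quad G_V=\nabla_V\EG .
\end{equation}
Proofs not given in this section are in Appendix~\ref{app:stab}.

\subsection{The sum of the scores}

In this subsection the discriminator may be $\varphi(W^\top y)$ for any output function $\varphi$, and the data law is arbitrary. Thus $\ET=\E\varphi(W^\top y)$ and $\EG=\E\varphi(W^\top\wt y)$. We assume that both are real analytic in $X$, as they are for polynomial $\varphi$ and data with finite moments.

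\begin{lemma}[Rotation inequality]\label{lem:rot}
Everywhere, $|\GG|^2\le d\,|G_V|^2$. Consequently $\Phi=\ET+\EG$ satisfies
\begin{equation}\label{eq:lyap}
\dot\Phi\ \ge\ |\GT|^2+(\rho-d)\,|G_V|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $G_\perp=(I-WW^\top)\GG$ and
$\Omega=G_\perp W^\top-WG_\perp^\top+W(W^\top\GG)W^\top$.
Since $\GG$ is tangent to the Stiefel manifold, $W^\top\GG$ is skew. So $\Omega$ is skew, $\Omega W=\GG$, and $|\Omega|^2\le2|\GG|^2$. The nonzero singular values of a skew matrix come in pairs, so $\|\Omega\|\le|\GG|$. The generator noise is isotropic, so $\EG$ is constant along $e^{t\Omega}X$. Differentiating at $t=0$ gives
\[
|\GG|^2=-\langle G_V,\Omega V\rangle\le|G_V|\,\|\Omega\|\,|V|\le\sqrt d\,|G_V|\,|\GG| .
\]
Finally, $\dot\Phi=\langle\GT+\GG,\GT-\GG\rangle+\rho|G_V|^2=|\GT|^2-|\GG|^2+\rho|G_V|^2$.
\end{proof}

In words, the generator can copy any rotation by which the discriminator tries to evade it. For every $\rho>0$ the lemma also gives, up to constant factors,
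\begin{equation}\label{eq:comp}
|f|\asymp|\GT|+|G_V|\asymp|\nabla\Phi| .
\end{equation}

\begin{theorem}[General output functions]\label{thm:flow}
Let $\rho>d$. Every trajectory of \eqref{eq:flow} converges to a point with $\GT=0$ and $G_V=0$. For almost every initial state, the Hessians of $\ET$ in $W$ and of $\EG$ in $V$ are negative semidefinite at the limit. For the quadratic model with any $\Lambda,C\succ0$, regular or not, almost every trajectory converges to a point of $\cO$.
\end{theorem}

Thus a fast generator rules out cycles. The conditions that it satisfies in the limit do not involve the data.

\subsection{Lyapunov functions for the quadratic model}

We return to the quadratic discriminator and write $\lambda=\lambda_{\min}(\Lambda)$. Besides (F) and (U), we use the auxiliary setting (0), in which $\wt c=0$. Each setting has a region $\cD$ and a polynomial $\Psi$ in $x$:
\[
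\begin{array}{lll}
\text{(F) and (0):}&\cD=\cS,&\Psi=\Phi;\\[2pt]
\text{(U):}&\cD=\{\ET\ge\frac12\tr\Lambda-\frac{\lambda}{16}\},\quad&\Psi=\EG-\ET-\frac3\lambda|\GT-\GG|^2 .
\end{array}
\]
Let $\cK$ be the set of equilibria of \eqref{eq:flow} in $\cD$ that do not maximize $\Psi$ on $\cD$.

\begin{proposition}[No spurious attractors]\label{prop:lyap}
In each setting, with $\kappa_0$ small enough in (U), the following hold.
\begin{enumerate}[label=(\roman*),nosep]
\item For some $c_1>0$, we have $\langle\nabla\Psi,f\rangle\ge c_1|f|^2$ and $c_1|\nabla\Psi|\le|f|$ on $\cD$. All equilibria in $\cD$ lie in its relative interior.
\item In (F) and (U), the set of maximizers of $\Psi$ on $\cD$ is $\cO$.
\item At each point of $\cK$, the Hessian of $\Psi$ in $X$ has a positive eigenvalue.
\end{enumerate}
\end{proposition}

\subsection{Sharpness of the threshold}

\begin{proposition}[Failure below ratio $d$]\label{prop:sharp}
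Let $\rho<d$, let $C$ be regular with positive entries, and let $\Lambda=\lambda I$ with $\lambda>0$ small enough. There is $\delta>0$ such that, for every small $\tau$, the probability in \eqref{eq:main} tends to one as $n\to\infty$, uniformly in $k_0$ and the initial state.
\end{proposition}

\section{Correlation-Induced Mode Collapse}

Along a unit vector $u\in\ran U$, the real signal has energy $u^\top U\Lambda U^\top u\ge\lambda$. We now count the directions in which the generator has almost none.

\begin{corollary}[Number of surviving modes]\label{cor:collapse}
Let $r=\operatorname{rank}S^\star$.
\begin{enumerate}[label=(\roman*),nosep]
\item Whenever $\err(x_k)\le\delta$, there is a subspace of $\ran U$ of dimension $d-r>d-\sqrt{2d}$ whose unit vectors satisfy $u^\top V_kCV_k^\top u\le\delta\|C\|$.
\item If $\sigma_i\sigma_jC_{ij}>0$ for some $\sigma\in\{\pm1\}^d$ and all $i\ne j$, then $S^\star=\sigma\sigma^\top$ and one mode survives.
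\item For each $r\ge1$ with $r(r+1)/2\le d$, every neighborhood of $I$ contains a nonempty open set of moments $C$ for which all solutions of \eqref{eq:sdp} have rank $r$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Since $|P^\top P-S^\star|\le\delta$, the square matrix $P$ has $d-r$ singular values at most $\sqrt\delta$. For unit $z$ in the corresponding left singular space and $u=Uz$, we get $u^\top VCV^\top u=z^\top PCP^\top z\le\delta\|C\|$.

(ii) Each term $C_{ij}S_{ij}$ is uniquely maximized over $|S_{ij}|\le1$ at $S_{ij}=\sigma_i\sigma_j$.

(iii) Choose $Y\in\R^{d\times r}$ with unit rows whose outer products span the symmetric $r\times r$ matrices. Let $\Pi_Y$ project onto $\ran Y$, and let $C_0=I+\theta\Pi_Y$ with $\theta>0$ small. For feasible $S$ we have $\langle C_0,S\rangle\le(1+\theta)d$. Equality holds exactly when $S=YBY^\top$ for a symmetric $B$, and the unit diagonal then forces $B=I$. At this unique solution, $D-C_0=\theta(I-\Pi_Y)$. For $C$ near $C_0$, every solution $S$ is near $YY^\top$ by compactness. So $\operatorname{rank}S\ge r$ and $\operatorname{rank}(D-C)\ge d-r$. Solutions are stationary (Appendix~\ref{app:stab}), so $(C-D)S=0$ and $\operatorname{rank}S=r$.
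\end{proof}

The open set in (ii) contains all the moments $\text{diagonal}+\theta\gamma\gamma^\top$, with $\theta>0$ and all $\gamma_i\ne0$, that \citet{bd26} use for signal boosting. Part (iii) shows that the correlations can be arbitrarily weak. For example, take identical latent laws and noise levels, a regular moment close to $I$, and $V_0=U$. The generator then starts with exactly the data distribution. With $\rho>d$ and small $\tau$, it loses more than $d-\sqrt{2d}$ modes within $O(n\log n)$ steps. For $d=64$, at most ten survive.

\section{Discussion and Conclusion}

In two regimes of the solvable GAN, the max--min explanation of mode collapse is a theorem about the stochastic algorithm. Latent correlation and column normalization together turn the generator's best response into a MaxCut program, and the low rank of its solution is the collapse. A correlated generator moment is therefore not equivalent to its diagonalization, even in the matched model. Regime (U) shows that slowing the generator does not by itself prevent collapse.

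\medskip\noindent\textbf{Limitations.} The constants $\tau_0$, $\kappa_0$ and $K$ come from compactness and depend on the moments. At fixed $\tau$ we prove collapse up to an error $\delta$, and we do not determine which $r$-dimensional subspace survives. Matched moments with $\rho\le d$ are not covered, so there is no conflict with the solvable interval of \citet{bd26}. For nonquadratic discriminators we treat only the population flow. We report no experiments.

\appendix

\section{Details of the Stability Analysis}\label{app:stab}

Put $A=U\Lambda U^\top$, $\Pi^\perp=I-WW^\top$, $\Lambda_Q=Q^\top\Lambda Q$ and $D=\diag(TC)$. For the quadratic model,
\[
\GT=\Pi^\perp AW,\qquad \GG=\Pi^\perp VCR,\qquad G_V=WR^\top C-VD .
\]
Equivalently,
\begin{equation}\label{eq:rows}
f(X)=[AW,0]+XM^\top,\qquad
M=M(x)=\begin{pmatrix}R^\top CR-\Lambda_Q&-R^\top C\\ \rho\,CR&-\rho D\end{pmatrix}.
\end{equation}
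By \eqref{eq:comp}, $X$ is an equilibrium exactly when $\GT=0$ and $G_V=0$. The first condition says that $\ran W$ is $A$-invariant. The second says that
\begin{equation}\label{eq:kkt}
CR=DR,\qquad \Pi^\perp VD=0 .
\end{equation}
Column $j$ of $\Pi^\perp V$ has squared norm $1-T_{jj}$, so \eqref{eq:kkt} is the stationarity of $T$. We call a perturbation $\xi$ of $W$ \emph{horizontal} if $W^\top\xi=0$.

\paragraph{Proof of Proposition~\ref{prop:sdp}.}
Fix $W$ and a unit vector $w_0\perp\ran W$. The map
\[
V(T)=WT^{1/2}+w_0\bigl(\sqrt{1-T_{11}},\dots,\sqrt{1-T_{dd}}\bigr)
\]
realizes every $T\in\cT$.

(i) Since $C_{jj}>0$, every maximizer of $\langle C,T\rangle$ on $\cT$ has unit diagonal. Then $\ran V\subset\ran W$ and $T=S$. So $\max_V\EG=\frac12\operatorname{sdp}(C)$ for every $W$. Maximizers have $G_V=0$ and are therefore stationary. Finally, $\ET$ attains its maximum $\frac12\tr\Lambda$ exactly when $\ran W=\ran U$.

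(ii) At $V=U$ the payoff vanishes identically. For any $V$, choosing $W\perp V$ gives a nonnegative payoff. If $C$ is diagonal, then $\operatorname{sdp}(C)=\tr C$. Otherwise $S=I+t(C-\diag C)$ gives a larger value for small $t>0$.

(iii) The map $V(T)$ is semialgebraic. Hence $\cT$ has a finite partition into smooth semialgebraic submanifolds on each of which $V(T)$ is smooth \citep{bcr}. This partition does not depend on $C$. If $T$ is stationary, then $V(T)$ is critical for $\EG$, so $T$ is critical for $\langle C,\cdot\rangle$ on its piece. Almost every linear function is Morse on a given submanifold of Euclidean space \citep[\S1.7]{gp}. For almost every $C$, the stationary set thus meets each piece in a discrete semialgebraic set, which is finite.

For regular $C$, the solution set of \eqref{eq:sdp} is finite and convex, so it is one point $YY^\top$ with $Y\in\R^{d\times r}$ of rank $r$. If $r(r+1)/2>d$, some symmetric $B\ne0$ has $\diag(YBY^\top)=0$. Both matrices $Y(I\pm tB)Y^\top$ are then feasible for small $t$, so both are optimal. This contradicts uniqueness. \qed

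\paragraph{Proof of Proposition~\ref{prop:lyap}.}
We first construct an ascent direction. Let $T$ be stationary but not a maximizer on $\cT$. If $C\preceq D$, then $D\succ0$, and every $T'\in\cT$ would satisfy $\langle C,T'\rangle\le\tr D=\langle C,T\rangle$. Hence $(C-D)z=\beta z$ for some unit $z$ and $\beta>0$. By \eqref{eq:kkt}, $R^\top z=0$. As $R$ is square, $Re=0$ for some unit $e$. Then
\begin{equation}\label{eq:dir}
\xi=[0,\,Wez^\top]\quad\text{is tangent, and}\quad \nabla^2\EG[\xi,\xi]=z^\top(C-D)z=\beta .
\end{equation}

\emph{Settings (F) and (0).} Part (i) follows from \eqref{eq:lyap} and \eqref{eq:comp} in (F), and from $f=\nabla\Phi$ in (0). Part (ii) holds because both scores are maximal exactly on $\cO$. For (iii), use \eqref{eq:dir} if $\EG$ is not maximal. Otherwise $\ran W\ne\ran U$. As $\ran W$ is $A$-invariant, there are unit vectors $w\in\ran W\cap\ker A$ and $u\in\ran U$ with $u\perp\ran W$. Rotating all of $X$ by an angle $t$ in the plane $(w,u)$ fixes $\EG$ and raises $\ET$ by $\frac12u^\top Au\sin^2t$.

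\emph{Setting (U).} On $\cD$ we have $\tr(\Pi^\perp A)=\tr\Lambda(I-QQ^\top)\le\lambda/8$. Therefore $\|\Pi^\perp A\Pi^\perp\|\le\lambda/8$, $QQ^\top\succeq\frac78I$ and $\Lambda_Q\succeq\frac78\lambda I$. Take $\kappa_0$ so small that $d\|C\|\le\lambda/4$. With $A'=A-VCV^\top$, every horizontal $\xi$ satisfies
\[
\nabla_W^2(\ET-\EG)[\xi,\xi]=\tr(\xi^\top A'\xi)-\tr(\xi\,W^\top A'W\xi^\top)\le-\tfrac\lambda2|\xi|^2 .
\]
The vector $G_W=\GT-\GG$ is horizontal, so
$\frac{\dd}{\dd s}|G_W|^2\le-\lambda|G_W|^2+4\rho\sqrt d\,\|C\|\,|G_V||G_W|$.
Also $\frac{\dd}{\dd s}(\EG-\ET)=\rho|G_V|^2-|G_W|^2$. For small $\kappa_0$ this gives
\[
\dot\Psi\ge\rho|G_V|^2+2|G_W|^2-\frac{12\rho\sqrt d\,\|C\|}{\lambda}|G_V||G_W|\ge\frac\rho2|G_V|^2+|G_W|^2 .
\]
The bound $|\nabla\Psi|=O(|f|)$ follows from the definition of $\Psi$. Since $Q$ is invertible on $\cD$, the equation $\GT=0$ there forces $\ran W=\ran U$. This proves (i).

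It also shows that $\GT\neq0$ on the boundary of $\cD$. So $\dot E_{\mathrm T}=|\GT|^2-O(\kappa)>0$ there, and $\cD$ is forward invariant. By (i), a maximizer of $\Psi$ on $\cD$ must then be an equilibrium. At equilibria in $\cD$ we have $\Psi=\EG-\frac12\tr\Lambda$, which gives (ii).

For (iii), use the direction \eqref{eq:dir}. By \eqref{eq:kkt}, $\dd G_W\,\xi=-\Pi^\perp VCze^\top=-\beta\,\Pi^\perp Vze^\top$. Hence $\nabla^2\Psi[\xi,\xi]\ge\beta-6d\beta^2/\lambda$. This is positive for small $\kappa_0$, because $\beta\le(1+d)\|C\|$. \qed

\begin{lemma}[Linearization]\label{lem:lin}
Suppose that the two inequalities of Proposition~\ref{prop:lyap}(i) hold near an equilibrium, and put $L=\dd f$ and $H=\nabla^2\Psi$ there. Then $L$ has no nonzero imaginary eigenvalue, and $\ker L^2=\ker L$. If $H$ has a positive eigenvalue, then $L$ has an unstable one.
\end{lemma}

\begin{proof}
Taylor expansion gives $\langle H\xi,L\xi\rangle\ge c_1|L\xi|^2$ and $\ker L\subset\ker H$. If $L\xi=i\omega\xi$ with $\omega$ real, or if $L^2\xi=0$, then $\re(\xi^*HL\xi)=0$ and so $L\xi=0$. If $L$ has no unstable eigenvalue, it follows that $\xi_s=e^{sL}\xi$ converges to an element of $\ker L$. The nondecreasing function $\langle\xi_s,H\xi_s\rangle$ then tends to zero, so $H\preceq0$.
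\end{proof}

\paragraph{Splitting of the Hessian.}
Near $W_1$, choose orthogonal matrices $O(W)$, smooth in $W$, with $O(W)W_1=W$ and $O(W_1)=I$. Write $V=O(W)V'$. By rotation invariance,
\begin{equation}\label{eq:split}
\Phi=\ET(W)+\EG(W_1,V').
\end{equation}
At an equilibrium, $\nabla^2\Phi$ is thus congruent to $\nabla_W^2\ET\oplus\nabla_V^2\EG$.

\paragraph{Proof of Theorem~\ref{thm:flow}.}
By \eqref{eq:lyap} and \eqref{eq:comp}, $\dot\Phi\ge c_1|\nabla\Phi||\dot X|$, and $\Phi$ increases to a limit $\Phi_\infty$. Near an accumulation point, the {\L}ojasiewicz inequality gives $|\nabla\Phi|\ge c_2(\Phi_\infty-\Phi)^\theta$ with $\theta\in(0,1)$. So $|\dot X|$ is bounded there by a multiple of $-\frac{\dd}{\dd s}(\Phi_\infty-\Phi)^{1-\theta}$. The trajectory therefore has finite length and converges to an equilibrium, as in \citet{absil}.

For a diffeomorphism, the points whose orbits converge to a fixed point having an eigenvalue of modulus above one form a null set \citep{lee}. Apply this to the time-one map. By Lemma~\ref{lem:lin}, almost every limit has $\nabla^2\Phi\preceq0$. The remaining claims follow from \eqref{eq:split} and Proposition~\ref{prop:lyap}, whose proof did not use regularity. \qed

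\paragraph{Macroscopic drift and noise.}
Every $x\in\cS$ is realized in ambient dimension $3d+1$, which we use for all microscopic computations in the rest of this appendix. By \eqref{eq:rows}, there is a polynomial field $F_0$ with $F_0(\pi(X))=\dd\pi\,f(X)$. Define
\[
N=\tfrac12\eta_{\mathrm T}(\Lambda_Q+\eta_{\mathrm T}I)+\tfrac12\eta_{\mathrm G}(R^\top CR+\eta_{\mathrm G}I),
\qquad F_\tau=F_0-\tau\,(0,QN,RN,0).
\]
The equation $\dot x=F_\tau(x)$ is the ODE of \citet{bd26} in the time $s$. Let $\Gamma=X^\top(I-UU^\top)X$. This is a polynomial in $x$, and $\cS=\{\Gamma\succeq0\}$. Let $\widehat N$ be the $2d\times2d$ matrix with upper left block $N$ and zeros elsewhere. By \eqref{eq:rows} and direct differentiation, along $F_\tau$,
\begin{equation}\label{eq:gamma}
\dot\Gamma=(M-\tau\widehat N)\Gamma+\Gamma(M-\tau\widehat N)^\top+2\tau\widehat N .
\end{equation}
In particular, this flow preserves $\cS$.

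The derivative of \eqref{eq:sgda} in $h$ at $h=0$ is
\[
\widehat f=\bigl[\,\Pi^\perp(yy^\top-\wt y\,\wt y^\top)W,\ \rho\operatorname{proj}(WW^\top\wt y\,\wt c^\top)\,\bigr],
\]
where $\operatorname{proj}$ is the projection onto the tangent space at $V$. It has mean $f$. Put $\Sigma(x)=\Cov(\dd\pi\,\widehat f)$. The vector $\dd\pi\,\widehat f$ is a polynomial in $x$, $\wt c$ and the projections of $y,\wt y$ on $U,W,V$. So $\Sigma$ is a polynomial in $x$ and $\sqrt\kappa$, and it does not depend on the ambient dimension.

Call a pair $(J,\Sigma)$ of real matrices, with $\Sigma\succeq0$, \emph{$\alpha$-excited} if both of the following hold:
\begin{itemize}[nosep]
\item no eigenvalue of $J$ has real part in $(0,\alpha]$;
\item some unstable eigenvalue of $J$ has a left eigenvector $\ell$ with $\Sigma\ell\ne0$.
\end{itemize}

\begin{lemma}[Noise excites every saddle]\label{lem:excited}
In each setting, $\Psi$ takes finitely many values on the equilibria. The sets $\cK_+=\cK\cap\{D\succeq0\}$ and $\cK_-=\cK\setminus\cK_+$ are compact. For some $\alpha\in(0,\frac14]$, the pair $(\dd F_0,\Sigma)$ is $\alpha$-excited on $\cK_+$, and $(M,\widehat N)$ is $\alpha$-excited on $\cK_-$.
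\end{lemma}

\begin{proof}
\emph{Step 1: a uniform spectral gap.} The critical set of $\ET$ is a finite union of compact orbits of the maps $W\mapsto O_1WO_2$, with $O_1,O_2$ orthogonal and $O_1A=AO_1$. So $\ET$ has finitely many critical values, and the nullity of $\nabla_W^2\ET$ is locally constant on its critical set.

For fixed $W$, the function $\EG$ is unchanged by a common orthogonal transformation of the columns of $V$ inside $\ran W$. It is also unchanged by a separate orthogonal transformation of each column of $\Pi^\perp V$. These symmetries act transitively on the matrices $V$ with a given $T$. Together with rotation invariance, this shows that the nullity of $\nabla_V^2\EG$ at an equilibrium depends only on $T$. By (A.3), $T$ takes finitely many values on the equilibria. In setting (0), $\EG$ and $D$ simply vanish.

Hence $\Psi$ and $D$ take finitely many values on the equilibria, which gives the first two claims. Moreover, by \eqref{eq:comp} and \eqref{eq:split}, $\dim\ker L=\dim\ker\nabla^2\Phi$ is locally constant there. By Lemma~\ref{lem:lin}, on $\cK$ this is the number of eigenvalues of $L$ on the imaginary axis, with multiplicity. By continuity and compactness, there is $\alpha\in(0,\frac14]$ such that $L$ has no eigenvalue with real part in $(0,\alpha]$ on $\cK$.

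The same holds for $M$. Indeed, take a unit vector $u_0$ orthogonal to $U,W,V$. Then $u_0z^\top$ is tangent for every $z$, and \eqref{eq:rows} gives $L(u_0z^\top)=u_0(Mz)^\top$.

\emph{Step 2: the spectrum of $M$.} Let $\mu\ne0$, with $\mu I+\rho D$ invertible. By \eqref{eq:kkt}, the equation $M(q,p)=\mu(q,p)$ is equivalent to $Rq-p=\mu(\mu I+\rho D)^{-1}Rq$ together with $B(\mu)q=0$, where
\begin{equation}\label{eq:B}
B(\mu)=I+\mu^{-1}\Lambda_Q-R^\top D(\mu I+\rho D)^{-1}R .
\end{equation}
In particular, eigenvectors have $q\neq0$.

Suppose that $D\succeq0$, $\re\mu>0$ and $|q|=1$. In (F), $\|R\|^2\le d$ gives $\re\,q^*B(\mu)q\ge1-d/\rho>0$. In (U), $|\mu\,q^*B(\mu)q|\ge\lambda-d\|D\|>0$ for small $\kappa_0$. In (0), $\re\,q^*B(\mu)q\ge1$. So $M$ has no unstable eigenvalue on $\cK_+$.

On $\cK_-$, let $D_{jj}$ be a negative entry closest to zero, and put $\mu_1=-\rho D_{jj}$. On $(0,\mu_1)$ the matrix $B(\mu)$ is real, symmetric and continuous. As $\mu\downarrow0$, the entries of $D(\mu I+\rho D)^{-1}$ tend to $0$ or $1/\rho$. So $B(\mu)\succ0$ for small $\mu$, because $\rho>d$ in (F) and $\Lambda_Q\succ0$ in (U). By stationarity, row $j$ of $R$ is a unit vector. The quadratic form of $B(\mu)$ on this row tends to $-\infty$ as $\mu\uparrow\mu_1$. So $B(\mu)$ is singular for some $\mu\in(0,\mu_1)$, which yields an eigenvector $(q,p)$ with $q\ne0$.

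Multiplying the second block row of $M$ by $-1/\rho$ gives a symmetric matrix. Therefore $\ell=(q,-p/\rho)$ is a left eigenvector. Since $N\succ0$, we have $\widehat N\ell\ne0$. This settles $\cK_-$.

\emph{Step 3: the spectrum of $J=\dd F_0$ on $\cK_+$.} At an equilibrium, $J\,\dd\pi=\dd\pi\,L$. So $\mathcal R=\ran\dd\pi$ is $J$-invariant, and the eigenvalues of $J$ on $\mathcal R$ are eigenvalues of $L$.

For a variation $v$ of $x$, let $\Theta(v)$ be the symmetric form $\dd\Gamma\,v$ restricted to $\ker\Gamma$. Put $X_\perp=(I-UU^\top)X$. A symmetric form vanishes on $\ker\Gamma=\ker X_\perp$ exactly when it equals $X_\perp^\top\xi_\perp+\xi_\perp^\top X_\perp$ for some $\xi_\perp$ with $U^\top\xi_\perp=0$. In that case $\xi=U[v_Q,v_P]+\xi_\perp$ induces the variation $v$ and preserves $W^\top W$ and $\diag S$ to first order. Hence $\ker\Theta=\mathcal R$.

At an equilibrium, \eqref{eq:rows} gives $\Gamma M^\top=0$, so $M^\top$ preserves $\ker\Gamma$. Linearizing \eqref{eq:gamma} with $\tau=0$ gives
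\[
\Theta(Jv)(z,z')=\Theta(v)(M^\top z,z')+\Theta(v)(z,M^\top z') .
\]
So each eigenvalue of $J$ on the quotient by $\mathcal R$ is a sum of two eigenvalues of $M$. By Step 2, none is unstable. Thus $J$ inherits the gap of Step 1, and no unstable left eigenvector of $J$ annihilates $\mathcal R$.

By Proposition~\ref{prop:lyap}(iii) and Lemma~\ref{lem:lin}, $L\xi=\mu\xi$ for some $\xi\neq0$ and $\re\mu>0$. If $\dd\pi\,\xi=0$, then \eqref{eq:rows} gives $\mu\xi=\xi M^\top$, contradicting Step 2. So $\mu$ is an eigenvalue of $J$.

\emph{Step 4: excitation on $\cK_+$.} Let $\ell$ be a left eigenvector of $J$ for $\mu$. By Step 3, $\zeta=[\zeta_W,\zeta_V]=\dd\pi^\top\ell$ is a nonzero tangent left eigenvector of $L$. Suppose that $\Sigma\ell=0$. Then $\langle\zeta,\widehat f\rangle$ is constant on the support of $(y,\wt y,\wt c)$. By (A.2), $y$ and $\wt y$ are unrestricted on this support. Taking $y=\wt y=0$ shows that the constant is zero.

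Taking $\wt y=0$ shows that $\zeta_W$ is orthogonal to all horizontal directions. So $\zeta_W=W\Omega$ with $\Omega$ skew. Right rotations of $W$ preserve equilibria, so $L[\zeta_W,0]=0$.

In (F) and (U), the support of $\wt c$ spans $\R^d$, and varying $\wt y$ gives $W^\top\zeta_V=0$. The perturbation $[0,\zeta_V]$ then leaves $R$ and $D$ unchanged, so
\[
L[0,\zeta_V]=[\text{horizontal},\,-\rho\,\zeta_VD].
\]
In (0) this formula holds trivially. Therefore $\mu|\zeta|^2=\zeta^*L\zeta=-\rho\tr(\zeta_VD\zeta_V^*)\le0$, a contradiction.
\end{proof}

\section{Proof of the Main Theorem}\label{app:main}

We first estimate one step of the algorithm. We then show that the overlaps escape from $\cK$, and that finitely many escapes bring $\Psi$ near its maximum. Let $\E_k$ denote conditional expectation given the past, and let $\Delta$ denote a one-step increment.

\begin{lemma}[One step]\label{lem:step}
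Uniformly in the state, in $n$, and in $\tau,\kappa\le1$, for every fixed $p\ge1$,
\[
\E_k\Delta x=hF_\tau(x_k)+O(h^2),\qquad
\Cov_k(\Delta x)=h^2\bigl(\Sigma(x_k)+O(\tau)\bigr),\qquad
\E_k|\Delta x|^p=O(h^p).
\]
\end{lemma}

\begin{proof}
Fix a $3d$-dimensional subspace containing the columns of $U,W,V$. Let $y',\wt y'$ be the components of $y,\wt y$ orthogonal to it. They are independent centered Gaussians, independent of the other components and of $\wt c$. Before retraction, the Gram matrix of $[U,W,V]$ changes by $hZ_1+\tau hZ_2+h^2Z_3$. Here $Z_1,Z_3$ do not involve $y',\wt y'$. The term $Z_2$ is supported on the $WW$ block, where it equals
\[
n^{-1}B_0^\top B_0,\qquad B_0=y'y^\top W-\wt y'\wt y^\top W .
\]
All three terms have bounded moments of every order, and this block has mean $2(1-3d/n)N$.

The retractions act on Gram matrices by a bounded map that is smooth near the feasible set. Its first-order Taylor remainder is therefore bounded globally by a multiple of the squared increment. Hence
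\[
\Delta x=h\,\dd\pi\,\widehat f-\tfrac12\tau h\,(0,QZ_2,RZ_2,0)+h^2Z_4,
\]
where $Z_2$ now denotes its $WW$ block and $Z_4$ has bounded moments. Since $\tau h/n=h^2$ and $h\le\tau$, the three estimates follow.
\end{proof}

For a fixed smooth $\psi$, Taylor's formula and Doob's inequality now give
\begin{equation}\label{eq:doob}
\max_{k\le2n^{3/2}}\Bigl|\psi(x_k)-\psi(x_0)-h\sum_{j<k}\dd\psi\,F_\tau(x_j)\Bigr|\le n^{-1/8}
\end{equation}
with probability $1-O(n^{-1/4})$, uniformly in the initial state. Indeed, both the martingale variance and the accumulated bias are $O(n^{3/2}h^2)$. Apply this to the coordinates of $x$. Gronwall's inequality shows that, for fixed $\tau$, the chain follows $\dot x=F_\tau(x)$ up to $o(1)$ in probability on every fixed interval of $s$.

\begin{lemma}[Expanding cones]\label{lem:cone}
Let $(J(x),\Sigma(x))$ be smooth and $\alpha$-excited on a compact set. There is a smooth, compactly supported, symmetric matrix function $\Xi(x)$ such that, on this set,
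\[
\Xi J+J^\top\Xi\succeq2\alpha\Xi+2I,\qquad\tr(\Xi\Sigma)\ge2 .
\]
\end{lemma}

\begin{proof}
Near the set, $J'=J-\alpha I$ has no imaginary eigenvalue. Its spectral projections $\Pi_\pm$ for the right and left half-planes are smooth there. Define
\[
\xi^\top\Xi_\pm\xi=\int_0^\infty|e^{\mp sJ'}\Pi_\pm\xi|^2\,\dd s .
\]
Then $\Xi_\pm J'+J'^\top\Xi_\pm=\pm\Pi_\pm^\top\Pi_\pm$. So $\Xi=b\,\Xi_+-4\,\Xi_-$ satisfies the first inequality for all $b\ge4$. Excitation gives $\Pi_+\Sigma\ne0$, and hence $\tr(\Xi_+\Sigma)>0$. By compactness, the second inequality holds for large $b$. Finally, multiply by a cutoff function.
\end{proof}

Fix one of the three settings, with its $F_0,\Sigma,\Psi,\cD,\cK$. In (F) and (U), call the chain \eqref{eq:sgda} \emph{$\iota$-close} if $\tau\le\iota$. In (0), call the chain with latent $\sqrt\kappa\,\wt c^{\,\circ}$ \emph{$\iota$-close} if $\tau\le\iota$ and $\sqrt\kappa\le\iota$. By Lemma~\ref{lem:step}, such a chain has a drift field $F$ with $\|F-F_0\|_{C^1(\cS)}=O(\iota)$, and conditional covariance $h^2(\Sigma+O(\iota))$. Below, the parameters of the chain are fixed before $n\to\infty$.

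\begin{lemma}[Escape]\label{lem:escape}
There are an open set $\cN\supset\cK$ and constants $\iota_0,p_0>0$ with the following property. For each $\iota_0$-close chain there is $K_1$ such that, for large $n$ and every initial state, the chain visits the complement of $\cN$ within $K_1n\log n$ steps with probability at least $p_0$.
\end{lemma}

\begin{proof}
We take $\cN=\cN_+\cup\cN_-$, where $\cN_\pm$ are neighborhoods of $\cK_\pm$ with disjoint closures. By Lemma~\ref{lem:step}, a jump of fixed size occurs within $O(n\log n)$ steps with probability $o(1)$. It therefore suffices to escape from each part separately.

\emph{Escape from $\cN_-$.} In setting (0) this part is empty. Otherwise take $\Xi$ from Lemma~\ref{lem:cone} for $(M,\widehat N)$. Along a trajectory of $F_\tau$, let $\Gamma^\circ$ solve the linear equation \eqref{eq:gamma} with zero initial value. Then $0\preceq\Gamma^\circ\preceq\Gamma$, so $\Gamma^\circ$ is bounded. Since $F_0=0$ on $\cK_-$, the derivative $\dot\Xi$ is small near $\cK_-$ when $\tau$ is small. On a neighborhood that does not depend on $\tau$, we obtain
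\[
\frac{\dd}{\dd s}\tr(\Xi\Gamma^\circ)\ge2\alpha\tr(\Xi\Gamma^\circ)+2\tau .
\]
So every trajectory leaves this neighborhood by time $O(\log(1/\tau))$. Let $\cN_-$ be a neighborhood of $\cK_-$ with closure inside it. The chain follows the ODE, so it leaves $\cN_-$ within $O(n)$ steps with probability $1-o(1)$.

\emph{Escape from $\cN_+$.} Take $\Xi$ from Lemma~\ref{lem:cone} for $(\dd F_0,\Sigma)$. For small $r_0$ and a small neighborhood $\cN_+$, all feasible $x,x'\in\cN_+$ with $\xi=x-x'$ and $|\xi|\le2r_0$ satisfy
\begin{equation}\label{eq:two}
2\xi^\top\Xi(x)\bigl(F_0(x)-F_0(x')\bigr)\ge2\alpha\,\xi^\top\Xi(x)\xi+\tfrac32|\xi|^2,
\qquad \tr\bigl(\Xi(x)(\Sigma(x)+\Sigma(x'))\bigr)\ge3 .
\end{equation}
Run two independent copies $x_k,x_k'$ from the same state in $\cN_+$. Put
\[
\xi_k=x_k-x_k',\qquad Y_k=h^{-1}\xi_k^\top\Xi(x_k)\xi_k ,
\]
so that $Y_0=0$. Let $\sigma$ be the first time at which $Y_k<-1$, or $|\xi_k|>r_0$, or one copy is outside $\cN_+$. We have
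\[
h\,\Delta Y=2\xi^\top\Xi\,\Delta\xi+\Delta\xi^\top\Xi\,\Delta\xi+(\xi+\Delta\xi)^\top\Delta\Xi\,(\xi+\Delta\xi).
\]
Let $k<\sigma$. By Lemma~\ref{lem:step}, independence and \eqref{eq:two}, the conditional means of these three terms, divided by $h$, are respectively at least
\begin{gather*}
2\alpha hY+\bigl(\tfrac32-O(\iota_0)\bigr)|\xi|^2-O(hr_0),\qquad h\bigl(3-O(\iota_0+r_0)\bigr),\\
-O\bigl(\iota_0+\textstyle\sup_{\cN_+}|F_0|\bigr)|\xi|^2-O(hr_0+h^2).
\end{gather*}
The implied constants do not depend on $r_0$, $\iota_0$ or $\cN_+$. Taking these three small enough gives
\begin{equation}\label{eq:drift}
\E_k\Delta Y\ge h(2\alpha Y+1)+|\xi|^2,\qquad \E_k(\Delta Y)^2\le K_2(|\xi|^2+h^2).
\end{equation}

Put $b=K_2+1$ and $g(t)=1/(b+\max\{t,-1\})$. For $t\ge-1$ and all real $u$,
\[
g(t+u)\le g(t)-g(t)^2\bigl(u-u^2/K_2\bigr).
\]
For $t+u\ge-1$, this follows from the identity $g(t+u)=g(t)-g(t)^2u+g(t)^2g(t+u)u^2$ and $g\le1/K_2$. As $u$ decreases further, the left side stays constant and the right side increases.

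For $h\le\frac14$ and $Y\ge-1$, we have $2\alpha Y+1-h\ge2\alpha(Y+1)+\frac14\ge c_3(b+Y)$ for some $c_3\in(0,1)$. So \eqref{eq:drift} gives
\[
\E_kg(Y_{k+1})\le(1-c_3h)\,g(Y_k)\qquad(k<\sigma).
\]
Optional stopping yields $\mathbb P(\sigma<\infty,\,Y_\sigma<-1)\le g(0)/g(-1)=1-1/b$. Since $Y_k=O(1/h)$, we also get $\mathbb P(\sigma>k)=O\bigl(h^{-1}(1-c_3h)^k\bigr)$. This is $o(1)$ for $k=\lfloor K_1n\log n\rfloor$ with $K_1$ large.

It remains to exclude stopping only because $|\xi|>r_0$. Keeping $r_0$ fixed, shrink $\cN_+$ until $8\sup\|\Xi\|\sup_{\cN_+}|F_0|<r_0$. Suppose that both copies lie in $\cN_+$, with $Y\ge-1$ and $r_0<|\xi|\le2r_0$. The left side of the first inequality in \eqref{eq:two} is then below $r_0^2$, and the right side is at least $\frac32r_0^2-h$. This is impossible for large $n$. Stopping in this way thus requires a jump of $\xi$ larger than $r_0$, which has probability $o(1)$.

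With probability at least $1/b-o(1)$, one of the two copies therefore leaves $\cN_+$ in time. They have the same law, so we may take $p_0=1/(3b)$.
\end{proof}

\begin{lemma}[Ascent]\label{lem:ascent}
Let $\Psi^\star=\max_{\cD}\Psi$. For every $\delta_1>0$ there is $\iota>0$ with the following property. For each $\iota$-close chain and each $\varepsilon>0$ there is $K$ such that, for large $n$ and every initial state, with probability at least $1-\varepsilon$,
\[
\Psi(x_k)\ge\Psi^\star-\delta_1\quad\text{for all }k\in[Kn\log n,\,2n^{3/2}]\text{ such that }x_0,\dots,x_k\in\cD .
\]
\end{lemma}

\begin{proof}
The compact set $\mathcal C=\{x\in\cD\setminus\cN:\Psi(x)\le\Psi^\star-\delta_1/2\}$ contains no equilibrium. By Proposition~\ref{prop:lyap}(i), $\dd\Psi\,F_0>0$ on it. So for small $\iota$, $\dd\Psi\,F$ has a positive lower bound on a fixed neighborhood of $\mathcal C$. Apply \eqref{eq:doob} to $\Psi$ and to the coordinates. We obtain $s_0>0$ and $\gamma\in(0,\delta_1]$, independent of $\iota$, such that each visit to $\mathcal C$ is followed by a gain of at least $\gamma$ in $\Psi$ after $\lceil s_0/h\rceil$ steps.

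Choose a smooth nondecreasing $\chi$ with $|\chi(t)-t|\le\gamma/8$ that is constant near each of the finitely many equilibrium values of $\Psi$. The compact set $\cD\cap\Psi^{-1}(\operatorname{supp}\chi')$ contains no equilibrium. So for small $\iota\le\iota_0$, we have $\dd(\chi\circ\Psi)\,F\ge0$ on all of $\cD$. By \eqref{eq:doob}, $\chi(\Psi(x_k))$ decreases by at most $2n^{-1/8}$ over any time interval spent in $\cD$. It gains at least $3\gamma/4$ after each visit to $\mathcal C$. As it is bounded, the chain makes at most $m$ visits to $\mathcal C$ spaced at least $\lceil s_0/h\rceil$ steps apart before leaving $\cD$. Here $m$ does not depend on $n$. All of this holds up to time $2n^{3/2}$ with probability $1-o(1)$.

By Lemma~\ref{lem:escape} and the strong Markov property, we can choose $K$ so that the chain makes $m+1$ such spaced visits to the complement of $\cN$ by time $Kn\log n$, with probability at least $1-\varepsilon/2$. If it has not left $\cD$, one of these visits is outside $\mathcal C$, so $\Psi>\Psi^\star-\delta_1/2$ at that time. From then on, while the chain stays in $\cD$,
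\[
\Psi(x_k)\ge\Psi^\star-\delta_1/2-\gamma/4-2n^{-1/8}\ge\Psi^\star-\delta_1 .\qedhere
\]
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
In either regime, Proposition~\ref{prop:lyap}(ii) and compactness give $\delta_1>0$ such that $\err\le\delta$ on $\cD\cap\{\Psi\ge\Psi^\star-\delta_1\}$. In regime (F), $\cD=\cS$. So Lemma~\ref{lem:ascent} gives $\err(x_k)\le\delta$ on $[Kn\log n,2n^{3/2}]$ with probability at least $1-\varepsilon$.

In regime (U), first apply Lemma~\ref{lem:ascent} in setting (0), with accuracy $\lambda/16$. The resulting $\iota$, together with the smallness conditions of Appendix~\ref{app:stab}, defines $\kappa_0$. It depends on neither $\delta$ nor $\varepsilon$. With probability at least $1-\varepsilon/2$, the chain lies in the region $\cD$ of setting (U) throughout $[K'n\log n,2n^{3/2}]$. Now fix $\kappa\le\kappa_0$, and apply Lemma~\ref{lem:ascent} in setting (U), from time $\lceil K'n\log n\rceil$, with failure probability $\varepsilon/2$. This gives the same conclusion as in (F), with a larger $K$.

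These bounds are uniform in the initial state. Restarting the chain at time $k_0-\lceil Kn\log n\rceil$ proves \eqref{eq:main}. \qed

\paragraph{Proof of Proposition~\ref{prop:sharp}.}
Here $S^\star=\mathbf 1\mathbf 1^\top$. On $\cO$ we have $R=\mathbf 1e^\top$ for a unit vector $e$, $\Lambda_Q=\lambda I$, and $D_{jj}=\sum_iC_{ij}>0$. By \eqref{eq:B},
\[
B(\mu)e=\Bigl(1+\frac\lambda\mu-\sum_j\frac{D_{jj}}{\mu+\rho D_{jj}}\Bigr)e .
\]
The sum tends to $d/\rho>1$ as $\mu\downarrow0$. Fix $\mu_0>0$ at which it exceeds one, and take $\lambda$ so small that the bracket is negative at $\mu_0$. The bracket tends to one as $\mu\to\infty$, so it has a positive root. As in Step 2 of Lemma~\ref{lem:excited}, $M$ has an unstable left eigenvector $\ell$ with $\widehat N\ell\ne0$.

The matrices $M(x)$ for $x\in\cO$ are all similar, so $(M,\widehat N)$ is $\alpha$-excited on $\cO$ for some $\alpha>0$. The argument for $\cN_-$ in Lemma~\ref{lem:escape} used only this property and $F_0=0$. It gives a neighborhood of $\cO$, independent of small $\tau$, whose complement the chain visits within $O(n)$ steps with probability $1-o(1)$, from any state. Choose $\delta$ so that this neighborhood contains $\{\err\le\delta\}$. \qed

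\end{document}
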